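# Sharp Integrability of Lagrange Multipliers for Parabolic Control Problems with Empty Interior Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a parabolic tracking problem with bounded distributed controls and two state bounds which may coincide on the parabolic boundary. Under a qualification condition with relative margin $\theta$, Bergounioux and Tiba obtained a multiplier in the dual of $L^\infty$. For $0<\theta<1/2$ and uniformly parabolic operators with coefficients Lipschitz near the lateral boundary, we prove that every multiplier is an integrable function. It lies in weak $L^q$, for an explicit $q=q(\theta)>1$, up to the initial time and away from the lateral boundary, and on the whole cylinder if $\theta<3-2\sqrt2$. Examples with variable diffusion show that this exponent is optimal in that class of operators, in every dimension. For the heat equation in dimension at most three, the best value of $q-1$ is of exact order $\theta$ as $\theta\to0$.

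**Keywords:** State Constraints, Qualification Condition, Regularity of Multipliers, Sharp Exponent

**AMS subject classification.** 49K20, 49N60, 35K10

## 1 Formulation of the Problem

Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain, $Q=\Omega\times]0,T[$ and $\Sigma=\partial\Omega\times]0,T[$. Set
$$Hy=\partial_ty-\operatorname{div}(A(x,t)\nabla y).$$
The matrix $A$ is symmetric, bounded, measurable, uniformly elliptic, and Lipschitz in a neighbourhood of $\overline\Sigma$. The problem is

$$(P)\qquad \operatorname{Min}\Big\{J(y,u)=\frac12\int_Q(y-z_d)^2+\frac N2\int_Qu^2\Big\}$$

subject to
$$Hy=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_o,\tag{1.1}$$
$$e\le y\le g,\qquad a\le u\le b\qquad\text{a.e. in }Q.\tag{1.2}$$
Here $N\ge0$, $z_d\in L^2(Q)$, $y_o\in L^2(\Omega)$, $f,a,b\in L^\infty(Q)$ and $e,g\in C(\overline Q)$. We use the following notation:

- $K$ is the set of $y\in L^2(0,T;H^1_0(\Omega))\cap W^{1,2}(0,T;H^{-1}(\Omega))$ with $y(0)=y_o$ and $e\le y\le g$.
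- $U_{ad}=\{u\mid a\le u\le b\}$, and $Y(u)$ is the solution of (1.1).
- $S\xi$ solves $Hy=\xi$ with zero initial and boundary data, and $w=S1$.

For bounded $\xi$, the function $S\xi$ is continuous on $\overline Q$ and $|S\xi|\le\|\xi\|_\infty w$. Also $0<w\le t$ in $\Omega\times]0,T]$.

Our hypothesis is

$$(\mathcal E_\theta)\qquad\begin{array}{l}\exists\,\tilde u\in U_{ad},\ \exists\,M>0\ \text{ such that }\ \tilde u-M\le a\le b\le\tilde u+M\\ \text{and }\ e\le Y(\tilde u)-\theta Mw,\quad Y(\tilde u)+\theta Mw\le g.\end{array}$$

Condition $(\mathcal E)$ of Bergounioux and Tiba [2, §3.1] says precisely that $(\mathcal E_\theta)$ holds for some $\theta\in]0,1/2[$. It allows $e=g$ on $\Sigma$ and at $t=0$, in which case there is no Slater point.

Under $(\mathcal E_\theta)$ there is a unique optimal pair $[y^*,u^*]$. As in [2, (3.9)], a *multiplier* is an element $r\in L^\infty(Q)'$ such that
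$$\int_Q(y^*-z_d)(y-y^*)+N\int_Qu^*(u-u^*)+\langle r,Hy-u-f\rangle\ge0\tag{1.3}$$
for all $[y,u]\in K\times U_{ad}$ with $Hy\in L^\infty(Q)$. Up to its sign, $r$ is the adjoint state. Multipliers exist: the value function
$$\mathcal V(\xi)=\inf\{J(y,u)\mid[y,u]\in K\times U_{ad},\ Hy-u-f=\xi\}$$
is convex and bounded near $0$ in $L^\infty(Q)$, and every $r\in-\partial\mathcal V(0)$ satisfies (1.3).

We determine how far the space $L^\infty(Q)'$ can be improved. For $0<\gamma<1$, put
$$\Theta(\gamma)=\max_{0<s<1}\frac{s^{1-\gamma}-s}{1+s^{1-\gamma}},\qquad q_\gamma=\frac{n+2}{n+2-2\gamma}.\tag{1.4}$$
The map $\Theta$ is an increasing bijection from $]0,1[$ onto $]0,1/2[$, with $\Theta(\gamma)\le\gamma$ and $\Theta(1/2)=3-2\sqrt2$. We write $\gamma(\theta)$ for its inverse.

Theorem 2.1 shows that every multiplier lies in weak $L^{q_{\gamma(\theta)}}$ away from $\Sigma$, and up to $\Sigma$ if $\theta<3-2\sqrt2$. Theorem 3.1 shows that no larger exponent is valid for all admissible $A$. Theorem 3.2 shows that, for the heat equation with $n\le3$ and small $\theta$, the number $\gamma(\theta)$ can be improved by at most a constant factor. Thus $L^1(Q)$ is the best Lebesgue space guaranteed by $(\mathcal E)$ alone.

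Under a Slater condition, the state constraint has a finite measure as multiplier and the adjoint state lies in $L^q(Q)$ for $q<(n+2)/n$; see Casas [6] and Casas, Mateos and Rösch [7]. Semilinear problems related to [2] were treated by Bergounioux and Tröltzsch [3]. Christof and Vexler [9] obtain regular adjoint states without a Slater point, assuming a compatibility between the bound and the operator which we do not impose. For mixed constraints, Casas and Tröltzsch [8] pass from $(L^\infty)'$ to $L^1$ under a condition on the almost active sets. We know of no earlier result in which the integrability of the multiplier is determined by the size of the qualification margin.

The phenomenon resembles the higher integrability theorem of Meyers [13]. Section 2 uses a special convex function, in the spirit of Burkholder [5], to construct neighbouring feasible trajectories. For such trajectories in finite dimension, see Bettiol, Bressan and Vinter [4].

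We use freely the maximum principle, the Harnack inequality, the local Hölder and $W^{2,1}_p$ estimates [11, 15], and the Gaussian bounds of Aronson [1].

## 2 The Integrability of the Multipliers

In this section $(\mathcal E_\theta)$ holds, $0<\theta<1/2$ and $\gamma=\gamma(\theta)$. We first show that a state can be damped at the rate $t^{-\gamma}$, with an error within the margin, by pointwise damping of its control.

**Proposition 2.1** *Let $|v|\le1$, $h=Sv$, $0<\tau\le T$ and $\rho(t)=\min\{1,(\tau/t)^\gamma\}$. There is a measurable $\lambda$, with $0\le\lambda\le\rho$ and $\lambda=1-\theta$ for $t<\tau$, such that $z=S(\lambda v)$ satisfies*
$$|z-\rho h|\le\theta\rho w\quad\text{in }Q.\tag{2.1}$$

*Proof.-* Let $s_o$ realize the maximum in (1.4). The function $(1-\theta)s^{1-\gamma}-s-\theta$ attains its maximum $0$ at $s_o$. Therefore
$$(1-\theta)s_o^{1-\gamma}=s_o+\theta,\qquad(1-\theta)(1-\gamma)s_o^{-\gamma}=1,\qquad\gamma s_o=(1-\gamma)\theta.$$
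Define
$$\Psi(s)=s-\theta\ \text{ for }s\ge-s_o,\qquad\Psi(s)=-(1-\theta)|s|^{1-\gamma}\ \text{ for }s\le-s_o.$$
Then $\Psi$ is convex and $C^1$, with $0<\Psi'\le1$ and $\Psi(\pm1)=\pm(1-\theta)$. On $[-1,1]$ we have
$$s-\theta\le\Psi\le(1-\theta)s,\qquad\Psi-s\Psi'\le0,\qquad(1-\gamma)\Psi-s\Psi'\le0.\tag{2.2}$$
The first two assertions follow from convexity and $\Psi(0)<0$. The last expression vanishes for $s\le-s_o$ and equals $-\gamma(s+s_o)$ for $s\ge-s_o$.

Set $B_1=\rho w\Psi(h/w)$ and $B_2=-\rho w\Psi(-h/w)$. These functions are continuous, vanish on $\Sigma$, and satisfy
$$\rho(h-\theta w)\le B_1\le(1-\theta)\rho h\le B_2\le\rho(h+\theta w).\tag{2.3}$$
The map $(w,h)\mapsto w\Psi(h/w)$ is convex and $C^1$ for $w>0$. The chain rule, applied to its mollifications, gives in distributions on $\Omega\times]\tau,T[$
$$HB_1\le\rho\Big[\Psi'v+\Big(1-\frac wt\Big)(\Psi-s\Psi')+\frac wt\big((1-\gamma)\Psi-s\Psi'\big)\Big]_{s=h/w}\le\rho v^+.$$
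In the same way, $HB_2\ge-\rho v^-$.

Let $\sigma(s)=\min\{s^+,1\}$ and $\delta>0$. For $t>\tau$, solve the equation with Lipschitz nonlinearity
$$Hz_\delta=\rho\Big[v^+\sigma\Big(\frac{B_1-z_\delta}\delta\Big)-v^-\sigma\Big(\frac{z_\delta-B_2}\delta\Big)\Big],$$
with $z_\delta=0$ on $\Sigma$ and $z_\delta=(1-\theta)h$ for $t\le\tau$. Then $z_\delta=S(\lambda_\delta v)$, where $0\le\lambda_\delta\le\rho$ and $\lambda_\delta=1-\theta$ for $t<\tau$.

The set $\{z_\delta<B_1-\delta\}$ stays away from the parabolic boundary of $\Omega\times]\tau,T[$, and on it $Hz_\delta=\rho v^+\ge HB_1$. By the maximum principle it is empty. Likewise $z_\delta\le B_2+\delta$. A weak* limit $\lambda$ of $\lambda_\delta$ gives $B_1\le z\le B_2$, and (2.3) yields (2.1). $\square$

Let $p^*=S^*(y^*-z_d)$ be the simplified adjoint state. By the energy estimate, $p^*\in L^\infty(0,T;L^2(\Omega))\cap L^{2(n+2)/n}(Q)$. For $\tau_j=2^{-j}T$ and $\xi\in L^\infty(Q)$, put
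$$c_j(\xi)=\sup\{|S\xi|/w\mid x\in\Omega,\ \tau_{j+1}<t\le\tau_j\}\le\|\xi\|_\infty.$$

**Proposition 2.2** *For every multiplier $r$, the functional $m=r+p^*$ satisfies*
$$|\langle m,\xi\rangle|\le C\sum_{j\ge0}\tau_j^\gamma c_j(\xi)\qquad\forall\xi\in L^\infty(Q).\tag{2.4}$$

*Proof.-* Let $\tilde y=Y(\tilde u)$ and apply Proposition 2.1 to $v=(u^*-\tilde u)/M$. The control $u_\tau=(1-\lambda)u^*+\lambda\tilde u$ belongs to $U_{ad}$, and its state is
$$y_\tau=y^*-Mz=(1-\rho)y^*+\rho\big[\tilde y+M(h-z/\rho)\big].$$
By (2.1) and $(\mathcal E_\theta)$, the bracket lies between $e$ and $g$. For $t\le\tau$ we have $y_\tau=\theta y^*+(1-\theta)\tilde y$. With $\kappa=\theta(1-\theta)M$, it follows that
$$e+\kappa w1_{\{t\le\tau\}}\le y_\tau\le g-\kappa w1_{\{t\le\tau\}}.\tag{2.5}$$
Moreover $|u_\tau-u^*|\le M\rho$ and $|y_\tau-y^*|\le2M\rho t$. Taking $[y^*,u_\tau]$ in (1.3), we get
$$\langle m,u_\tau-u^*\rangle\le N\int_Qu^*(u_\tau-u^*)+\int_Q(y^*-z_d)(y_\tau-y^*)\le C\tau^\gamma.\tag{2.6}$$

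Fix $\xi\ne0$ and an integer $l$. Put $d_j=c_j(\xi)$ for $j<l$, $d_l=\|\xi\|_\infty$ and $d=\sum_{j\le l}d_j$. Then $|S\xi|\le\sum_{j\le l}d_jw1_{\{t\le\tau_j\}}$. By (2.5), both functions
$$y=\frac1d\Big(\sum_{j\le l}d_jy_{\tau_j}\pm\kappa S\xi\Big)$$
belong to $K$. For the pair $[y,u^*]$, (1.3) reads $\langle m,H(y-y^*)\rangle\ge0$. With (2.6), this gives $\kappa|\langle m,\xi\rangle|\le C\sum_{j\le l}d_j\tau_j^\gamma$. Now let $l\to\infty$. $\square$

**Proposition 2.3** *Let $\xi\in L^\infty(Q)$ and $\Omega'\Subset\Omega$.*

*(i) If $\xi=0$ for $t>\tau$, then $c_j(\xi)\le2(\tau/\tau_j)\|\xi\|_\infty$.*

*(ii) If $p>n+2$, or if $p>(n+2)/2$ and $\xi=0$ outside $\Omega'\times]0,T[$, then*
$$c_j(\xi)\le C\tau_j^{-(n+2)/(2p)}\|\xi\|_p.$$

*Proof.-* Let $\mathcal U(t,s)$ be the evolution operator of $H$. The function $\mathcal U(t,s)1$ is nondecreasing in $s$, and $w(t)=\int_0^t\mathcal U(t,s)1\,ds$. Hence $S1_{\{t<\tau\}}\le(\tau/t)w$, which proves (i).

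Let $d(x)$ be the distance to $\partial\Omega$. Choose $\ell>0$ so small that the collar $\{d\le2\ell\sqrt T\}$ misses $\Omega'$, and that $d$ is smooth and $A$ is Lipschitz there. With $\beta(s)=1-((1-s)^+)^3$, the function $t\beta(d/(\ell\sqrt t))$ has zero initial and boundary data and a bounded image under $H$. By comparison,
$$w\ge c\min\{t,d\sqrt t\}.$$
The Gaussian bound and Hölder's inequality give $|S\xi|\le Ct^{1-(n+2)/(2p)}\|\xi\|_p$. Near $\Sigma$, either $p>n+2$ or $\xi=0$. The local boundary gradient estimate, on cylinders of radius comparable to $\sqrt t$, therefore gives
$$|\nabla S\xi|\le Ct^{1/2-(n+2)/(2p)}\|\xi\|_p\qquad\text{where }d\le c\sqrt t.$$
Thus $|S\xi|\le Ct^{-(n+2)/(2p)}\|\xi\|_p\min\{t,d\sqrt t\}$, and (ii) follows. $\square$

**Theorem 2.1** *Assume $(\mathcal E_\theta)$ with $0<\theta<1/2$, and let $\gamma=\gamma(\theta)$. Every multiplier $r$ belongs to $L^1(Q)$ and satisfies*
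$$\int_0^\tau\!\!\int_\Omega|r|\le C\tau^\gamma\quad(0<\tau\le T),\qquad r\in L^{q_\gamma,\infty}(\Omega'\times]0,T[)\quad\forall\,\Omega'\Subset\Omega.\tag{2.7}$$
*If $\theta<3-2\sqrt2$, then $r\in L^{q_\gamma,\infty}(Q)$. Otherwise $r\in L^q(Q)$ for all $q<(n+2)/(n+1)$.*

*Proof.-* Since $p^*$ has all these properties, it is enough to consider $m$. For $|\xi|\le1_E$ and $p$ as in Proposition 2.3 (ii), we have
$$|\langle m,\xi\rangle|\le C\sum_j\tau_j^\gamma\min\big\{1,\tau_j^{-(n+2)/(2p)}|E|^{1/p}\big\}.$$
The right side tends to $0$ with $|E|$. So $m$ is countably additive and absolutely continuous, that is, $m\in L^1(Q)$.

If also $p<(n+2)/(2\gamma)$, splitting the sum at $\tau_j\simeq|E|^{2/(n+2)}$ gives
$$\int_E|m|\le C|E|^{2\gamma/(n+2)}=C|E|^{1-1/q_\gamma}.$$
This is the weak $L^{q_\gamma}$ estimate. A suitable $p$ exists when $E\subset\Omega'\times]0,T[$, and for all $E\subset Q$ when $\gamma<1/2$. The last assertion of the theorem follows by decreasing $\theta$.

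Finally, Proposition 2.3 (i) gives $\int_0^\tau\int_\Omega|m|\le C\sum_j\tau_j^\gamma\min\{1,\tau/\tau_j\}\le C\tau^\gamma$. $\square$

**Remark 2.1** *This gain cannot be obtained by checking condition $(\mathcal H')$ of [2] in some $L^p(Q)$ with $p<\infty$. If $g-e\le Cw$, every residual $\xi=Hy-u-f$ of a pair in $K\times U_{ad}$ satisfies $|S\xi|\le Cw$. This fails for $\xi=\varepsilon t^{-1/(2p)}$, whatever $\varepsilon>0$.*

## 3 Some Examples of Sharpness

The examples come from self-similar configurations in $\mathbb R^n\times]0,\infty[$. For $0<\eta<1$ and $R>0$, put
$$D(x,t)=(\sqrt\eta\,x,\eta t),\qquad\Pi_R=\{|x|<R\sqrt t\}.$$
We consider scalar coefficients $k$, lying between two positive constants, such that $k\circ D=k$ and $k$ is constant outside some $\Pi_R$. We also require a locally finite set of switching times in $]0,\infty[$, between which $k$ is a smooth function of $x$ alone.

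Let $\Gamma(P,X)$ be the fundamental solution of $\partial_t-\operatorname{div}(k\nabla)$. It vanishes unless the times satisfy $t(X)<t(P)$, and then it has mass one in the space variable of $X$. For a bounded function $u$ and a finite measure $\mu$ with compact support in $\mathbb R^n\times]0,\infty[$, set
$$Gu(P)=\int\Gamma(P,X)u(X)\,dX,\qquad\Phi_\gamma[\mu](X)=\sum_{j\in\mathbb Z}\eta^{j(\gamma-1)}\int\Gamma(D^jP,X)\,d\mu(P).$$
For $0<\gamma<1$ we have $\sum_j\eta^{j(\gamma-1)}\min\{1,\eta^j\}<\infty$. The series therefore converges in $L^1(\mathbb R^n\times]0,T'[)$ for each $T'$, uniformly in $k$. By scaling,
$$\Phi_\gamma[\mu]\circ D=\eta^{\gamma-1-n/2}\Phi_\gamma[\mu],\qquad(Gu)\circ D=\eta\,Gu\ \text{ if }u\circ D=u.\tag{3.1}$$

We call $[u,\mu]$ a *$(\gamma,\theta)$-cascade* if $|u|\le1$, $u\circ D=u$, $\mu=\sum_lm_l\delta_{P_l}$ is a nonzero finite sum, and
$$u\,\Phi_\gamma[\mu]\le0\ \text{ a.e.},\qquad\operatorname{sign}(m_l)\,Gu(P_l)>\theta\,t(P_l)\quad\forall l.\tag{3.2}$$

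**Proposition 3.1** *Suppose that $k$ admits a $(\gamma,\theta)$-cascade, and let $\Omega$, $T$, $N$ be given. There is a problem $(P)$ satisfying $(\mathcal E_\theta)$ which has exactly one multiplier $r$, and*
$$\int_0^\tau\!\!\int_\Omega|r|\ge c\tau^\gamma\quad(0<\tau\le T),\qquad r\notin L^{q_\gamma}(\Omega'\times]0,T[)\tag{3.3}$$
*for some $c>0$ and $\Omega'\Subset\Omega$. The coefficient $A$ is scalar and constant near $\Sigma$, and $A=I$ if $k=1$. Moreover $f=0$, $y_o=0$, $z_d\in C^\infty(\overline Q)$, $b-a=1$, and $e<g$ in $Q$.*

*Proof.-* Put $\Phi=\Phi_\gamma[\mu]$. It solves the adjoint equation with source $\sum_Pm_P\delta_P$, where the atom $P=D^jP_l$ has mass $m_P=\eta^{j(\gamma-1)}m_l$. By (3.1), the second condition in (3.2) holds at every atom. Coinciding atoms thus have the same sign, and $\Phi\not\equiv0$. Enlarge $R$ so that $\Pi_R$ contains all atoms. We call *exceptional* the switching times and the times of the atoms.

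*The data.* We may assume that the ball $B_{3\ell}$ centred at $0$ lies in $\Omega$. Choose $t_*<T$, not exceptional, with $R\sqrt{t_*}<\ell$. Let $A=kI$ for $t<t_*$, and use the constant outer value of $k$ afterwards. Put
$$\tilde u=-u\,1_{B_{2\ell}\times]0,t_*[},\qquad\tilde y=S\tilde u.$$
In $B_{2\ell}\times]0,t_*[$, the function $\tilde y+Gu$ solves the homogeneous equation and is bounded by $2t$. The Hölder estimate up to the initial time, applied on $]0,t[$, shows that it is $O(t^{1+\alpha})$ on $B_\ell$ for some $\alpha>0$, uniformly in $t_*$. For $t_*$ small enough, we therefore have
$$\operatorname{sign}(m_P)\,\tilde y(P)<-\theta w(P)\qquad\text{whenever }t(P)<t_*.\tag{3.4}$$
Let $E^+$ and $E^-$ consist of $(0,0)$ and, respectively, the positive and the negative atoms with $t<t_*$. Define
$$g=(\tilde y+\theta w)^++w\operatorname{dist}(\cdot,E^+),\qquad e=-(\tilde y-\theta w)^--w\operatorname{dist}(\cdot,E^-).$$
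By (3.4), $g=0$ on $E^+$ and $e=0$ on $E^-$. Elsewhere in $Q$ we have $e<0<g$.

Take a smooth cutoff $\chi=\chi_1(x)\chi_2(t)\ge0$. The factor $\chi_1$ is compactly supported in $B_{2\ell}$ and equals $1$ on $B_\ell$. The factor $\chi_2$ decreases from $1$ to $0$ on an interval $[t_*',t_*]$ without exceptional times. Set
$$z_d=\Phi\,\partial_t\chi+2k\nabla\chi\cdot\nabla\Phi+\Phi\operatorname{div}(k\nabla\chi).$$
Interior estimates for the backward equation show that $z_d\in C^\infty(\overline Q)$.

Let $a=0$ where $\chi\Phi>0$ or $\tilde u>0$, let $a=-1$ where $\chi\Phi<0$ or $\tilde u<0$, and let $a=-1/2$ elsewhere. This is consistent because $\tilde u\Phi\ge0$. With $b=a+1$, condition $(\mathcal E_\theta)$ holds for $M=1$, and $[0,0]$ is feasible.

*The multiplier.* Let $y=S\xi$ with $\xi$ bounded. Represent $\chi y$ at each atom by means of $\Gamma$, integrate by parts and sum. This gives the absolutely convergent identity
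$$\int_Q\chi\Phi\,\xi+\int_Qz_d\,y=\sum_{t(P)<t_*}m_Py(P).$$
Take $[y^*,u^*]=[0,0]$ and $r=-\chi\Phi$. At a test pair $[y,v]$, the left side of (1.3) equals
$$-\sum_{t(P)<t_*}m_Py(P)+\int_Q\chi\Phi\,v\ \ge0.$$
So $[0,0]$ is optimal, by convexity, and $r$ is a multiplier.

*Uniqueness.* Any other multiplier $r'$ is integrable, by Theorem 2.1. Outside $B_{2\ell}\times]0,t_*[$ the control bounds are inactive, so $r'=r=0$ there. Let $I\subset]0,t_*[$ be an open interval without exceptional times. Small multiples of any function in $C_c^\infty(\Omega\times I)$ belong to $K$. Hence $r'-r$ solves the homogeneous adjoint equation in $\Omega\times I$, and is smooth there.

For a parabolic equation with smooth coefficients, a solution in $\Omega\times I$ which vanishes on $\Omega''\times I$, with $\Omega''$ open and nonempty, vanishes identically (Mizohata [14]). Thus $r'=r$.

*The lower bounds.* Choose a compact $E\subset\mathbb R^n\times]0,\infty[$ with $c=\int_E|\Phi|>0$. By (3.1), $\int_{D^jE}|r|=c\eta^{j\gamma}$ for large $j$, which gives the first part of (3.3). If $r$ belonged to $L^{q_\gamma}(B_\ell\times]0,T[)$, Hölder's inequality would give
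$$\int_{D^jE}|r|=o\big(|D^jE|^{2\gamma/(n+2)}\big)=o(\eta^{j\gamma}),$$
a contradiction. $\square$

### 3.1 A First Example: Variable Diffusion

We use a diffusion which is almost zero, except for short periods during which it averages over a prescribed set.

Let $O\subset\mathbb R^n$ be bounded, open and connected, with $|\partial O|=0$. Fix a smooth $\chi_O\ge0$ with $\{\chi_O>0\}=O$, and put
$$L_\varepsilon=-\operatorname{div}\big((\varepsilon^2+\chi_O/\varepsilon)\nabla\big).$$
Let $\mathbb E_O$ replace a function by its mean on $O$ and leave it unchanged elsewhere.

**Proposition 3.2** *As $\varepsilon\to0$, $\exp(-L_\varepsilon)\to\mathbb E_O$ strongly in $L^1(\mathbb R^n)$. For $x_o\in O$, also $\exp(-L_\varepsilon)\delta_{x_o}\to1_O/|O|$ in $L^1(\mathbb R^n)$.*

*Proof.-* The functions $v\in C_c^\infty$ which are constant on $O$ are dense in the $L^2$ range of $\mathbb E_O$. They satisfy $L_\varepsilon v=-\varepsilon^2\Delta v$, so $\exp(-L_\varepsilon)v\to v$ in $L^2$ and uniformly.

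The functions $v=\operatorname{div}F$ with $F\in C_c^\infty(O)^n$ are dense in the $L^2$ kernel of $\mathbb E_O$. For them, the spectral theorem gives
$$\|\exp(-L_\varepsilon)v\|_2^2=-\int F\cdot\nabla\exp(-2L_\varepsilon)v\le C\sqrt\varepsilon\,\|L_\varepsilon^{1/2}\exp(-2L_\varepsilon)v\|_2\le C\sqrt\varepsilon.$$
This proves strong convergence in $L^2$. All the operators preserve positivity and mass, so convergence in $L^1$ follows from Scheffé's lemma and density.

Let $K_\varepsilon(\sigma)=\exp(-\sigma L_\varepsilon)\delta_{x_o}$. Near $x_o$ the equation is uniformly parabolic in the time $\sigma/\varepsilon$. The local $L^2$–$L^\infty$ estimate and duality give $\|K_\varepsilon(1/2)\|_2\le C$. Hence $K_\varepsilon(1)$ is bounded in $L^2$, and $\int\chi_O|\nabla K_\varepsilon(1)|^2\le C\varepsilon$.

By the uniform convergence above, the mass of $K_\varepsilon(1)$ outside any neighbourhood of $\overline O$ tends to $0$. By the $L^2$ bound, no mass concentrates near $\partial O$. By Poincaré's inequality, $K_\varepsilon(1)$ is asymptotically constant on compact subsets of $O$. Its total mass is one, and the conclusion follows. $\square$

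**Theorem 3.1** *Let $n\ge1$, $0<\theta<1/2$ and $\gamma(\theta)<\gamma<1$. For any $\Omega$, $T$, $N$, there is a problem $(P)$, with a scalar coefficient constant near $\Sigma$, which satisfies $(\mathcal E_\theta)$ and whose only multiplier satisfies (3.3). Hence neither exponent in (2.7) can be increased in the class of operators of Section 1.*

*Proof.-* Since $\theta<\Theta(\gamma)$, there are $s,\omega\in]0,1[$ with
$$\omega<(1-\omega)s^{1-\gamma},\qquad\omega-(1-\omega)s>\theta.\tag{3.5}$$
Indeed, take the maximizer $s$ in (1.4) and $\omega$ slightly below $s^{1-\gamma}/(1+s^{1-\gamma})$.

Put $D_1(x,t)=(\sqrt s\,x,st)$ and $\eta=s^2$, so that $D=D_1^2$. Define the disjoint cells
$$C_j=\{x_1>0,\ s^{(j+1)/2}<|x|<s^{j/2}\},\qquad j\in\mathbb Z.$$
Choose $\varrho\in]\sqrt s,1[$ so that $Z=\varrho C_0$ satisfies $|Z\cap C_0|=\omega|Z|$. Up to a null set, the rest of $Z$ is $Z'=Z\cap C_1$.

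For $s<t<1$ and small $\varepsilon$, let
$$k_\varepsilon=\varepsilon+\varepsilon^{-2}\big(\chi_{C_0}(x)1_{]1-2\varepsilon,1-\varepsilon[}(t)+\chi_Z(x)1_{]1-\varepsilon,1[}(t)\big),$$
and extend it by $k_\varepsilon\circ D_1=k_\varepsilon$. Fix $P_o=(x_o,1)$ with $x_o\in Z$.

By Proposition 3.2, the limit of the backward evolution is as follows. At time $s^j$ it averages first over $s^{j/2}Z$ and then over $C_j$. Between these times it is the identity. By dominated convergence in $t$, the kernel $\Gamma_\varepsilon(P_o,\cdot)$ tends in $L^1(\mathbb R^n\times]0,1[)$ to
$$\Gamma_0=\omega\frac{1_{C_0}}{|C_0|}+(1-\omega)\Big(1_{\{t>s\}}\frac{1_{Z'}}{|Z'|}+1_{\{t<s\}}\frac{1_{C_1}}{|C_1|}\Big).$$

Take $\mu=\delta_{P_o}-s^{\gamma-1}\delta_{D_1P_o}$. Then
$$\Phi^\varepsilon:=\Phi_\gamma[\mu]=\sum_j(-1)^js^{j(\gamma-1)}\Gamma_\varepsilon(D_1^jP_o,\cdot)$$
converges in $L^1_{loc}$ as $\varepsilon\to0$. On $C_j\times]0,s^j[$, only the terms $j$ and $j-1$ contribute to the limit, which equals
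$$(-1)^js^{j(\gamma-1)}\,\frac{\omega-(1-\omega)s^{1-\gamma}}{|C_j|}.$$

Let $u_0=(-1)^j$ on $C_j\times]0,s^j[$ and $u_0=0$ elsewhere. By (3.5), the limit of $\Phi^\varepsilon$ has strictly the opposite sign to $u_0$ wherever $u_0\ne0$. So $u_\varepsilon=u_01_{\{u_0\Phi^\varepsilon\le0\}}$ tends to $u_0$ locally in measure, and
$$G u_\varepsilon(P_o)=\int\Gamma_\varepsilon(P_o,\cdot)\,u_\varepsilon\longrightarrow\int\Gamma_0u_0=\omega-(1-\omega)s>\theta.$$
Moreover $u_\varepsilon\circ D_1=-u_\varepsilon$, so $Gu_\varepsilon(D_1P_o)=-s\,Gu_\varepsilon(P_o)$. For small $\varepsilon$, the pair $[u_\varepsilon,\mu]$ is thus a $(\gamma,\theta)$-cascade, and Proposition 3.1 applies. $\square$

### 3.2 A Second Example: The Heat Equation

Now $k=1$ and $\eta=\exp(-2\pi)$. We obtain a cascade by duality, from a rigidity property of the sign pattern of one caloric function.

The solution of the heat equation with initial value $|x|^{2+2i}$ is nonzero at $(0,1)$, since the Euler gamma function has no zeros. After normalization it reads
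$$\mathcal Y=t^{1+i}F(|x|/\sqrt t),\qquad F(0)=1,\qquad F(\varrho)\sim C\varrho^{2+2i}\ \text{ as }\varrho\to\infty,\quad C\neq0.$$
With $\omega(\varrho)=\varrho^{n-1}\exp(\varrho^2/4)$, we have $(\omega F')'=(1+i)\omega F$. Hence
$$\omega\operatorname{Im}(F'\overline F)=\int_0^\varrho\omega|F|^2>0\qquad(\varrho>0).$$
So $F$ never vanishes, and $\psi=\arg F$ increases from $0$ to $\infty$, with $\psi'>0$ for $\varrho>0$. Put
$$\varphi=\log t+\psi(|x|/\sqrt t),\qquad\hat y=\operatorname{Im}\mathcal Y=t|F|\sin\varphi,$$
and define
$$\Lambda(L)=\{\psi(|x|/\sqrt t)<L\},$$
$$V(\ell,L)=\{\varphi<\ell,\ \log t>\ell-L\},\qquad Z(\ell,L)=\{\varphi=\ell,\ \log t\ge\ell-L\}.$$
The set $\Lambda(L)$ is a paraboloid. The set $V(\ell,L)\subset\Lambda(L)$ is a cap with lateral boundary $Z(\ell,L)$. Its time sections are balls, which close up at the tip $(0,\exp\ell)$. We have $DV(\ell,L)=V(\ell-2\pi,L)$. Below, "radial" refers to the variable $x$.

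**Proposition 3.3** *Let $0<L'<L$, and let $O$ be a nonempty open set, relatively compact in $V(\ell,L)\cap\{\log t<\ell-L'\}$. There is $C$ such that every radial $v$, caloric near $\overline{V(\ell,L)}$, satisfies*
$$\sup_{V(\ell,L')}|v|\le C\Big(\sup_O|v|+\sup_{Z(\ell,L)}|v|\Big).$$

*Proof.-* Between the times $t_1=\exp(\ell-L)$ and $t_2=\exp(\ell-L')$, the sections of the cap have a smooth positive radius $\beta(t)$. In this region let $v_1$ be caloric, with zero lateral values and with initial value $v(\cdot,t_1)$ minus its constant boundary value. Then $|v-v_1|\le\sup_{Z(\ell,L)}|v|$.

The change of variables $x=\beta(t)x'$, $dt'=dt/\beta^2$ turns the equation for $v_1$ into a heat equation with smooth drift in the unit ball, with zero Dirichlet data. For such an equation, the observability inequality of Fursikov and Imanuvilov [10] bounds the $L^2$ norm at a given time by a constant times the $L^2$ norm on any nonempty open space-time set preceding it. With parabolic smoothing, this gives $\sup|v_1(\cdot,t_2)|\le C\sup_O|v_1|$. The maximum principle for $t>t_2$ finishes the proof. $\square$

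The next argument compares Taylor expansions along a common zero set, as is done for harmonic functions by Logunov and Malinnikova [12].

**Proposition 3.4** *Let $n\le3$. If $v$ is radial and caloric near $(0,1)$ and vanishes there on $\{\varphi=0\}$, then $v-\partial_tv(0,1)\,\hat y$ vanishes to infinite order at $(0,1)$.*

*Proof.-* We have $\hat y(0,1)=0$ and $\partial_t\hat y(0,1)=1$. So $\{\varphi=0\}$ is locally given by $t-1=-|x|^2/(2n)+O(|x|^4)$.

Suppose the assertion fails. The first nonzero parabolically homogeneous Taylor term of the difference is radial and caloric. It is therefore a multiple of
$$\sum_j\frac{(t-1)^j}{j!}\Delta^j|x|^{2d}\qquad\text{for some }d\ge2.$$
This polynomial must vanish on $t-1=-|x|^2/(2n)$. Its value at $|x|^2=n$, $t=1/2$ is
$$\sigma_d=\sum_{j=0}^d(-1)^j\binom dj n^{d-j}\prod_{l=0}^{j-1}(2d+n-2-2l).$$
We show that $\sigma_d\ne0$.

- If $n=1$, then $\sigma_d\equiv1$ modulo $2d-1$.
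- If $n=2$, then $2^{-d}\sigma_d\equiv1$ modulo $d$.
- If $n=3$, then $\sigma_d\equiv3^d$ modulo $2d+1$. The same holds modulo any odd prime $p$ dividing $d$, because for $j\ge1$ either $p$ divides $\binom dj$, or $j\ge p$ and $p$ divides the product. So $\sigma_d=0$ forces $2d+1$ to be a power of $3$, and then $d$ to be a power of $2$. As $3^\alpha-1$ is a power of $2$ only for $\alpha=1,2$, this leaves $d=4$. But $\sigma_4=-324$. $\square$

**Proposition 3.5** *Let $n\le3$. There is $c_o\in]0,1[$ with the following property. If $0<\gamma<c_o$, and $y$ is radial and caloric in $\Lambda(6\pi)$ with*
$$y\circ D=\eta^{1-\gamma}y,\qquad y\hat y\ge0\ \text{ wherever }|\hat y|\ge c_o\gamma t,$$
*then $y=0$.*

*Proof.-* Otherwise there are nonzero $y_j$, with exponents $\gamma_j\to0$, such that $y_j\hat y\ge0$ where $|\hat y|\ge\delta_jt$, and $\delta_j/\gamma_j\to0$.

*Step 1: $y_j=O(\delta_j)$ on the zero set of $\hat y$.* Let $P=(0,\exp(3\pi/4))$ and $\mathcal T=\{0<\varphi<\pi\}\cap\Lambda(6\pi)$. On each compact subset of $\mathcal T$, we have $y_j\ge0$ for large $j$.

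A point of $\mathcal T$ with $\varphi<3\pi/4$ can be joined to $P$ inside $\mathcal T$ by a path along which time strictly increases: follow the level set of $\varphi$ to the axis $x=0$, then the axis. By Harnack's inequality, $0\le y_j\le Cy_j(P)$ on compact subsets of $\mathcal T\cap\{\varphi<3\pi/4\}$. Proposition 3.3, with $\ell=\pi/2$, $L=11\pi/2$ and $O\Subset\mathcal T$, gives
$$\sup_{V(\pi/2,5\pi)}|y_j|\le Cy_j(P).$$
The closure of this cap contains $\Lambda(3\pi)\cap\{-9\pi/2\le\log t\le-5\pi/2\}$, whose images under the powers of $D$ cover $\Lambda(3\pi)$. If $y_j(P)=0$, then $y_j=0$ by analyticity in $x$. We may therefore normalize so that $y_j(P)=\hat y(P)>0$. The $y_j$ and their derivatives are then locally bounded in $\Lambda(3\pi)$.

Along a curve $\sigma\mapsto(\sigma x,\sigma^2t)$, the function $\hat y$ has simple zeros. By the sign condition, $y_j$ has a zero within $O(\delta_j)$ of each of them. Hence
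$$|y_j|\le C\delta_j\quad\text{on each compact subset of }\{\hat y=0\}\cap\Lambda(3\pi).\tag{3.6}$$

*Step 2: linearization.* Put
$$\varepsilon_j=\gamma_j+\sup_{V(0,\pi)}|y_j-\hat y|,\qquad v_j=\frac{y_j-\hat y}{\varepsilon_j},\qquad\beta_j=\frac{\eta^{-\gamma_j}-1}{\varepsilon_j}.$$
Then $v_j(P)=0$, the $\beta_j$ are bounded, and
$$v_j\circ D=\eta^{1-\gamma_j}v_j+\beta_j\,\hat y\circ D.\tag{3.7}$$
By (3.6), $v_j\to0$ locally uniformly on $\{\hat y=0\}\cap\Lambda(3\pi)$.

On a subsequence, $\beta_j\to\beta$ and $v_j$ converges locally uniformly in $V(0,\pi)$. Apply Proposition 3.3 to $v_j-v_l$, with $\ell=2\pi$, $L=11\pi/4$, $L'=5\pi/2$ and $O\Subset V(0,\pi)$. It shows that $v_j$ converges uniformly on the closure of $V(2\pi,5\pi/2)$. The limit $v$ is caloric in this cap and vanishes wherever $\hat y$ does.

The point $(0,1)$ is interior to this cap. Let $\lambda=\partial_tv(0,1)$. By Proposition 3.4 and analyticity in $x$, we have $v=\lambda\hat y$ on the section $t=1$. By the maximum principle, the same holds on $V(2\pi,2\pi)$. This set contains $P$, where $v=0$, so $\lambda=0$.

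Thus $v_j\to0$ uniformly on $V(2\pi,2\pi)$. By (3.7), $v_j\to\beta\hat y$ uniformly on $V(0,2\pi)$. On the axis just below $t=1$ we then have $v=\beta\hat y$, so $\beta=\lambda=0$. Since $\beta_j\ge2\pi\gamma_j/\varepsilon_j$, we reach the contradiction
$$1=\frac{\gamma_j}{\varepsilon_j}+\sup_{V(0,\pi)}|v_j|\longrightarrow0.\qquad\square$$

**Theorem 3.2** *Let $n\le3$ and $A=I$. There are $C_n,\theta_n>0$, with $C_n\theta_n<1$, such that the following holds. For $0<\theta<\theta_n$ and any $\Omega$, $T$, $N$, some problem $(P)$ satisfies $(\mathcal E_\theta)$ and has only one multiplier, which satisfies (3.3) with $\gamma=C_n\theta$.*

*In particular, for every $q>1$, there is a problem of the form considered in [2, §3.1] which satisfies $(\mathcal E)$ and has no multiplier in $L^q(Q)$.*

*Proof.-* Let $0<\gamma<c_o$. Write $\Lambda(6\pi)=\Pi_R$ and set
$$\mathcal S=\{R+1\le|x|/\sqrt t\le R+2\},\qquad\mathcal S_o=\mathcal S\cap\{\eta\le t\le1\}.$$
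Consider the spheres $\{|x|=\varrho\}\times\{t\}$, $\varrho\ge0$, contained in $\Pi_R\cap\{|\hat y|\ge c_o\gamma t\}$. Let $\mathcal C$ be the convex cone generated by their uniform probability measures, each multiplied by the sign of $\hat y$.

*Step 1: density.* Let $\mu_1$ be a real radial measure with compact support in $\Pi_R$. We claim that, on $\mathcal S_o$, $\Phi_\gamma[\mu_1]$ is a uniform limit of functions $\Phi_\gamma[\mu]$ with $\mu\in\mathcal C$.

If not, the Hahn–Banach theorem gives a radial measure $\nu$ on $\mathcal S_o$ such that
$$y(P)=\sum_j\eta^{j(\gamma-1)}\int\Gamma(D^jP,X)\,d\nu(X)$$
satisfies $\int y\,d\mu\ge0$ for all $\mu\in\mathcal C$ and $\int y\,d\mu_1<0$. The series converges locally uniformly in $\Pi_R$. There $y$ is radial and caloric, and $y\circ D=\eta^{1-\gamma}y$. Proposition 3.5 gives $y=0$ in $\Pi_R$, a contradiction.

*Step 2: a control which produces $\hat y$.* Let $\mathcal K(x,t)$ be the Gauss kernel. For $0\le\gamma<1$, put
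$$W_\gamma(\zeta)=\int_1^\infty\mathcal K(\zeta,\tau-1)\,\tau^{\gamma-2+i}\,d\tau.$$
Since $\eta^i=1$, we have
$$\Phi_\gamma\big[\delta_0\otimes\tau^{\gamma-2+i}1_{[\eta,1]}\,d\tau\big]=\int_t^\infty\mathcal K(x,\tau-t)\tau^{\gamma-2+i}\,d\tau=t^{\gamma-1-n/2+i}\,W_\gamma(x/\sqrt t).\tag{3.8}$$

The function $G\big(t^iW_\gamma(x/\sqrt t)1_{\mathcal S}\big)$ is radial, is caloric in $\Pi_R$, and has the homogeneity of $\mathcal Y$. The regular solutions of the equation for $F$ form a one-dimensional space, so this function equals $I_\gamma\mathcal Y$ in $\Pi_R$ for some constant $I_\gamma$. Evaluating at $(0,1)$ and substituting $x=\sqrt t\,\zeta$, $t=1/\tau$, we find
$$I_\gamma=\int_{R+1<|\zeta|<R+2}W_\gamma\overline{W_0}\,d\zeta.$$
Thus $I_\gamma\to I_0$ as $\gamma\to0$.

Moreover $I_0>0$. Otherwise the right side of (3.8) for $\gamma=0$ would vanish on $\mathcal S$, hence off the axis by analyticity in $x$. This is impossible, since it is locally integrable and solves the adjoint heat equation with a nonzero source.

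Consequently, for small $\gamma$, the function
$$u_1=\operatorname{Im}\big(I_\gamma^{-1}t^iW_\gamma(x/\sqrt t)\big)1_{\mathcal S}$$
is bounded by a constant $M_o$ independent of $\gamma$. It satisfies $u_1\circ D=u_1$, and $Gu_1=\hat y$ in $\Pi_R$. By (3.8), there is a real measure $\mu_1$, carried by a compact segment of the axis, such that
$$\Phi_\gamma[\mu_1]=-t^{\gamma-1-n/2}u_1\quad\text{on }\mathcal S.$$

*Step 3: the cascade.* Let $\varepsilon>0$. Use Step 1, then approximate the measure on each sphere by finitely many atoms of the same sign. We obtain $\mu=\sum_lm_l\delta_{P_l}$, with $P_l\in\Pi_R$, such that
$$\operatorname{sign}(m_l)\hat y(P_l)\ge c_o\gamma\,t(P_l),\qquad\big|\Phi_\gamma[\mu]+t^{\gamma-1-n/2}u_1\big|\le\varepsilon\ \text{ on }\mathcal S_o.$$
For small $\varepsilon$ we have $\mu\ne0$, because $u_1\not\equiv0$.

Where $u_1\Phi_\gamma[\mu]>0$, we have $|u_1|\le\varepsilon$. This holds first on $\mathcal S_o$, and then everywhere by (3.1). Put
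$$u=M_o^{-1}u_11_{\{u_1\Phi_\gamma[\mu]\le0\}}.$$
Then $|M_oGu-\hat y|\le\varepsilon t$ in $\Pi_R$. If also $\varepsilon<c_o\gamma/2$, the pair $[u,\mu]$ is a $(\gamma,c_o\gamma/(2M_o))$-cascade. Proposition 3.1 gives the theorem with $C_n=2M_o/c_o$. The last assertion follows because $q_\gamma\to1$ as $\gamma\to0$. $\square$

**Remark 3.1** *These exponents also govern exact penalization of the state equation. Let $1<p<\infty$, and consider $J+C\|Hy-u-f\|_{L^p(Q)}$ on the pairs of $K\times U_{ad}$ with bounded $Hy$. The pair $[y^*,u^*]$ minimizes it for some $C$ if and only if there is a multiplier in $L^{p'}(Q)$. One direction is Hölder's inequality. The other follows by separating $\mathcal V$ from $\mathcal V(0)-C\|\cdot\|_p$. For $\theta<3-2\sqrt2$, the penalty is therefore exact whenever $p>(n+2)/(2\gamma(\theta))$, and Theorem 3.1 shows that this threshold cannot be lowered in the class of Section 1. For the heat equation with $n\le3$, the threshold is of exact order $1/\theta$ as $\theta\to0$.*

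**Remark 3.2** *The ellipticity ratio in Theorem 3.1 depends on $\theta$ and $\gamma$. For the heat operator we have determined the order of the best exponent, but not its exact value. The restriction $n\le3$ is used only in Proposition 3.4, whose proof does not cover all dimensions: $\sigma_4=0$ for $n=12$. We do not claim that the exponent $(n+2)/(n+1)$ in Theorem 2.1 is optimal.*
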